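# Subgradient Projectors in Banach Spaces: Linearity, Differentiability, and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauschke, Wang, Wang and Xu characterized the linear subgradient projectors $T$ of convex functions on Euclidean space under the restriction $\dim\operatorname{ran}(\mathrm{Id}-T)\ne2$, and conjectured that every linear subgradient projector of a convex function on that space is symmetric. We prove the conjecture and extend the characterization to all real Banach spaces and to nonconvex functions obeying a mean value inequality. In this setting, a continuous linear operator is a subgradient projector exactly when it equals $\mathrm{Id}-\lambda Q$ for a scalar $\lambda$ and a contractive projection $Q$. We then remove linearity: the Hadamard derivative of such a subgradient projector at a fixed point, if it exists, has the same form. For continuous convex functions a Gâteaux derivative suffices. If the derivative is strict and differs from the identity, then the fixed point set is locally a manifold, and the operator is, to first order, a relaxed projector onto it.

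**2020 Mathematics Subject Classification:** Primary 49J52; Secondary 46B20, 47H09, 90C25.

**Keywords:** Banach space, contractive projection, fixed point manifold, linear subgradient projector, mean value inequality, relaxed projector.

## 1 Introduction

A subgradient projector sends a point to a nearest point in the half space on which a linearization of a function $f$ is nonpositive. It drives Polyak's method [11], and it has been studied as an operator by Pauwels [9] and by Bauschke, Wang, Wang and Xu [3, 4]. If $C$ is a nonempty closed convex subset of a Hilbert space and $0<\lambda\le1$, then the subgradient projector of $d_C^{1/\lambda}$ is $(1-\lambda)\mathrm{Id}+\lambda P_C$; see [9, Corollaire 2.5]. This operator is linear when $C$ is a subspace.

A converse for self-adjoint operators was announced in [3, Remark 4.7]. For convex functions on Euclidean $\mathbb R^n$, it was proved in [4, Theorems 9.6 and 9.11] that there are no other linear subgradient projectors $T$, provided that $T$ is symmetric or $\dim\operatorname{ran}(\mathrm{Id}-T)\neq2$. The plane is treated in [4, Corollary 11.8], and the remaining case led to [4, Conjectures 9.7 and 9.10]. We know of no later progress on this question.

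Our aim is to show that this rigidity depends neither on the rank nor on the Euclidean norm, and that it persists for nonconvex functions and nonlinear operators. We work in an arbitrary real Banach space with *admissible* subgradient projectors, meaning that the function and its subgradients obey a mean value inequality off the fixed point set (Definition 2.1). Continuous convex functions always qualify. We prove the following.

- A continuous linear operator $T\ne\mathrm{Id}$ is an admissible subgradient projector if and only if $T=\mathrm{Id}-\lambda Q$ with $\lambda\neq0$ and $Q$ a nonzero contractive projection. The function is then a multiple of $d_{\operatorname{Fix}T}^{1/\lambda}$ on each component of the complement of $\operatorname{Fix}T$. Continuous convex functions give exactly $0<\lambda\le1$ (Theorem 3.2). Both conjectures follow.
- If an admissible subgradient projector is Hadamard differentiable at a single fixed point, then its derivative there is $\mathrm{Id}$ or has the above form. For continuous convex functions, Gâteaux differentiability suffices (Theorem 4.2).
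- If that derivative is strict and is not $\mathrm{Id}$, then the fixed point set is locally a manifold. Moreover, $\lambda$ determines the asymptotic factor by which one step changes the distance to this set, and the growth exponent of $f$ (Theorem 5.2).

As in [4], we pass from $f$ to $\ln f$. The argument there uses the symmetry of the Hessian of $\ln f$, which is unavailable for a nonsmooth norm and, being local, cannot exclude planar rotations. We instead compute $\ln f$ along the groups generated by $\mathrm{Id}$, $M$ and $M^2$, where $M=\mathrm{Id}-T$. Two classical ideas enter: the link between derivatives of the norm and isometry groups, from the theory of numerical ranges [5], and the Gaussian averaging of a group [1].

In Hilbert space, the case $f=d_C$ of Theorem 4.2 with $C$ convex follows from Zarantonello's formula for directional derivatives of $P_C$ [13]. Theorem 5.2 is related to the manifold theorems of Poly and Raby [10] for smooth squared distance functions, and of Feehan [7] and Rebjock and Boumal [12] under a Łojasiewicz inequality. We follow [12] in first constructing a candidate manifold and then showing that it is the whole solution set, but we assume no Łojasiewicz inequality.

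Section 2 sets up the framework. Section 3 treats linear operators, Section 4 derivatives at fixed points, and Section 5 fixed point sets.

Throughout, $X$ is a real Banach space with dual $X^*$. We write $[x,y]$ for a line segment, $\mathbf B(x,\delta)$ for a closed ball, $d_C$ for the distance to a set $C$, and $P_C(x)$ for the set of points of $C$ nearest to $x$. Derivatives of operators are continuous and linear. A *contractive projection* is a linear operator $Q$ with $Q^2=Q$ and $\|Q\|\le1$. Since $\|Qx\|=\|Q(x-c)\|\le\|x-c\|$ for $c\in\ker Q$, it satisfies

$$\|Qx\|=d_{\ker Q}(x)\quad\text{and}\quad x-Qx\in P_{\ker Q}(x).\tag{1}$$

In a Hilbert space, the contractive projections are the orthogonal projectors.

## 2 Subgradient projectors on a Banach space

### 2.1 Admissible subgradient projectors

**Definition 2.1** *Let $f:X\to\mathbb R$ and $s:X\to X^*$, and set*
$$H(x):=\{y\in X\mid f(x)+\langle s(x),y-x\rangle\le0\}.$$
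*A mapping $T:X\to X$ is a subgradient projector of $(f,s)$ if $f(x)>0$ and $Tx\in P_{H(x)}(x)$ for every $x\notin\operatorname{Fix}T$. It is admissible if, on every open convex set $U\subseteq X\setminus\operatorname{Fix}T$, the function $f$ is continuous and*
$$(\forall x,y\in U)\quad f(y)-f(x)\le\sup_{\xi\in U}\langle s(\xi),y-x\rangle.\tag{2}$$
*When we speak of a subgradient projector of a continuous convex function $f$, the mapping $s$ is a selection of $\partial f$.*

The operators $G_{f,s}$ of [4] are subgradient projectors in this sense, by [4, Proposition 2.3(i)]. We impose nothing at fixed points, which only strengthens our necessary conditions. For a different extension to Banach spaces, based on Bregman distances, see [2].

We use Dini's monotonicity theorem: a continuous $\varphi:[0,1]\to\mathbb R$ whose upper right derivative is at most $m$ on $[0,1)$ satisfies $\varphi(1)-\varphi(0)\le m$.

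**Proposition 2.2** *Let $T$ be a subgradient projector of $(f,s)$, with $f$ continuous on $X\setminus\operatorname{Fix}T$. Then $T$ is admissible if one of the following holds:*

(i) *$\langle s(x),h\rangle\le\liminf_{t\downarrow0}(f(x+th)-f(x))/t$ for all $x\notin\operatorname{Fix}T$ and $h\in X$.*

(ii) *$\langle s(x),h\rangle\ge\limsup_{t\downarrow0}(f(x+th)-f(x))/t$ for all $x\notin\operatorname{Fix}T$ and $h\in X$.*

(iii) *$X$ is finite dimensional and, on $X\setminus\operatorname{Fix}T$, $f$ is locally Lipschitz and $s=f'$ almost everywhere.*

*Proof.* For (i), apply Dini's theorem to $t\mapsto-f(y+t(x-y))$. For (ii), apply it to $t\mapsto f(x+t(y-x))$. For (iii), Fubini's theorem gives arbitrarily small vectors $v$ such that $s=f'$ almost everywhere on $[x+v,y+v]$. Integrate along this segment and let $v\to0$. ∎

Item (i) covers continuous convex functions, as well as Fréchet subgradients and Gâteaux derivatives of continuous functions. Item (iii) covers all limiting subgradients of the essentially strictly differentiable functions of [6], which are used in [4].

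### 2.2 Logarithmic potentials

For $a\ne0$ and $h\in X$, the right derivative of $t\mapsto\ln\|a+th\|$ at $0$ is
$$\nu(a;h):=\inf_{t>0}\frac{\|a+th\|-\|a\|}{t\|a\|}.$$
As an infimum of continuous functions, $\nu$ is jointly upper semicontinuous. It is sublinear in $h$, and $\nu(a;\alpha a)=\alpha$ for $\alpha\in\mathbb R$. Moreover, for $c\neq0$,
$$|\nu(a;h)|\le\frac{\|h\|}{\|a\|},\qquad \nu(a;h)\le\alpha+\frac{\|h-\alpha a\|}{\|a\|},\qquad\nu(ca;ch)=\nu(a;h).\tag{3}$$
When the two-sided derivative exists, that is, when $\nu(a;-h)=-\nu(a;h)$, we denote it by $D(a;h)$.

**Definition 2.3** *Let $\Omega\subseteq X$ be open and let $R:\Omega\to X\setminus\{0\}$ be continuous. A function $u:\Omega\to\mathbb R$ is a logarithmic potential of $R$ if*
$$u(y)-u(x)\le\max_{\xi\in[x,y]}\nu(R\xi;y-x)\quad\text{whenever }[x,y]\subseteq\Omega.\tag{4}$$

The next result replaces the Euclidean identity $\nabla\ln f(x)=(x-Tx)/\|x-Tx\|^2$ of [4, Theorem 4.1].

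**Proposition 2.4** *Let $T$ be an admissible subgradient projector of $(f,s)$, and set $R:=\mathrm{Id}-T$. Then the following hold:*

(i) *$\langle s(x),h\rangle\le f(x)\,\nu(Rx;h)$ for all $x\notin\operatorname{Fix}T$ and $h\in X$.*

(ii) *If $U\subseteq X\setminus\operatorname{Fix}T$ is open and convex and $x,y\in U$, then $\ln f(y)-\ln f(x)\le\sup_{\xi\in U}\nu(R\xi;y-x)$.*

(iii) *If $T$ is continuous on an open set $\Omega\subseteq X\setminus\operatorname{Fix}T$, then $\ln f$ is a logarithmic potential of $R$ on $\Omega$.*

*Proof.* (i). As $f(x)>0$ and $H(x)\neq\varnothing$, we have $s(x)\ne0$ and $\|Rx\|=d_{H(x)}(x)=f(x)/\|s(x)\|$. Since $Tx\in H(x)$,
$$f(x)\le\langle s(x),Rx\rangle\le\|s(x)\|\,\|Rx\|=f(x).$$
Hence $f(x)+t\langle s(x),h\rangle=\langle s(x),Rx+th\rangle\le f(x)\|Rx+th\|/\|Rx\|$ for $t>0$, which gives (i).

(ii). Let $m$ be the supremum, which we may assume finite, and put $\varphi(t):=f(x+t(y-x))$. By (i), $\langle s(\xi),y-x\rangle\le mf(\xi)$ on $U$. Apply (2) on balls shrinking to $x+t(y-x)$. By continuity of $f$, the upper right derivative of $\varphi$ at $t$ is at most $m\varphi(t)$. Now apply Dini's theorem to $\ln\varphi$.

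(iii). Apply (ii) to the open $\delta$-neighborhood of $[x,y]$ and let $\delta\downarrow0$, using the compactness of $[x,y]$ and the upper semicontinuity of $\nu$. ∎

**Lemma 2.5** *Let $u$ be a logarithmic potential of $R$ on $\Omega$. Then the following hold:*

(i) *If $[x,y]\subseteq\Omega$, then $|u(y)-u(x)|\le\|y-x\|/\min_{\xi\in[x,y]}\|R\xi\|$. In particular, $u$ is locally Lipschitz.*

(ii) *Let $\gamma$ be a curve in $\Omega$ that is differentiable at $t$, and put $a:=R\gamma(t)$. Every cluster value of the difference quotients of $u\circ\gamma$ at $t$ lies in $[-\nu(a;-\gamma'(t)),\nu(a;\gamma'(t))]$. Consequently,*
$$(u\circ\gamma)'(t)=D(R\gamma(t);\gamma'(t))\quad\text{whenever the right side exists.}\tag{5}$$

*Proof.* Item (i) follows from (3) and (4). For (ii), apply (4) to $\gamma(t)$ and $\gamma(t+\tau)$ in both orders, divide by $|\tau|$, and use the upper semicontinuity of $\nu$. ∎

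**Lemma 2.6** *If $\|a\|,\|b\|\ge m>0$, then $\|\cdot\|\ge m/2$ on at least one of the segments $[a,b]$ and $[a,-b]$.*

*Proof.* Suppose that $v=(1-\theta)a+\theta b$ and $v'=(1-\eta)a-\eta b$ have norm less than $m/2$, where $\theta,\eta\in(0,1)$. Put $\kappa:=\theta+\eta$ and $\Delta:=\kappa-2\theta\eta$. Then
$$\eta v+\theta v'=\Delta a,\qquad(1-\eta)v-(1-\theta)v'=\Delta b,$$
so $2\Delta<\min\{\kappa,2-\kappa\}$. However, $4\theta\eta\le\kappa^2$ gives $2\Delta\ge\kappa(2-\kappa)\ge\min\{\kappa,2-\kappa\}$. ∎

## 3 When is a linear operator a subgradient projector?

### 3.1 Linear operators with a logarithmic potential

**Theorem 3.1** *Let $M:X\to X$ be nonzero, linear and continuous, and suppose that $M$ has a logarithmic potential $u$ on $\Omega:=X\setminus\ker M$. Then $M=\lambda Q$ for a unique $\lambda\ne0$ and a unique contractive projection $Q$. Moreover, $u-\lambda^{-1}\ln\|Q\cdot\|$ is constant on each component of $\Omega$.*

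*Proof.* Set $Y:=\operatorname{ran}M$; we do not assume that it is closed. The exponential of a polynomial in $M$ is invertible and commutes with $M$, so it preserves $\Omega$ and $Y$. For $x,y\in\Omega$, Lemma 2.6 shows that $\|M\cdot\|\ge\frac12\min\{\|Mx\|,\|My\|\}$ on one of the segments $[x,\pm y]$. Together with Lemma 2.5(i), this has two consequences.

(A) If $V$ is a linear subspace, then an even function on $V\cap\Omega$ that is constant on every segment in $V\cap\Omega$ is constant.

(B) The function $u$ is bounded on every bounded set on which $\|M\cdot\|$ is bounded away from $0$.

*Claim 1.* For $x\in\Omega$ and $t\in\mathbb R$,
$$u(e^{tM}x)=u(x)+t.\tag{6}$$

Indeed, $\gamma(t):=e^{tM}x$ satisfies $\gamma'=M\gamma$, and $D(M\gamma;M\gamma)=1$. Apply (5).

*Claim 2.* There is $\lambda\in\mathbb R$ such that, for $y\in Y$ and $t\in\mathbb R$,
$$\|e^{tM}y\|=e^{\lambda t}\|y\|.\tag{7}$$

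Fix $t$, and put $E:=e^{tM}$ and $w:=\ln\|M\cdot\|$. Let $[x,x+h]\subseteq\Omega$ and write $\xi=x+\tau h$. The functions $\tau\mapsto w(\xi)$ and $\tau\mapsto w(E\xi)$ are Lipschitz on $[0,1]$. For almost every $\tau$ both are differentiable, with derivatives
$$D(M\xi;Mh)\quad\text{and}\quad D(ME\xi;EMh).$$
By (5), these numbers are also the derivatives at $r=0$ of
$$r\mapsto u(\xi+rMh)\quad\text{and}\quad r\mapsto u\big(E(\xi+rMh)\big).$$
By (6), the last two functions differ by the constant $t$, so the two numbers agree. Thus the even function $w\circ E-w$ is constant on segments in $\Omega$. By (A), it equals a constant $\kappa(t)$. The function $\kappa$ is continuous and additive, so $\kappa(t)=\lambda t$ for some $\lambda$. This is (7).

*Claim 3.* We have $\|My\|\ge|\lambda|\,\|y\|$ on $Y$, and, for $x\in\Omega$ and $t\in\mathbb R$,
$$u(e^{tM^2}x)=u(x)+\lambda t.\tag{8}$$

For $y\in Y\setminus\{0\}$, (7) gives $\|y+rMy\|=e^{\lambda r}\|y\|+O(r^2)$. Hence $D(y;My)=\lambda$, and (3) yields the inequality. The curve $\gamma(t):=e^{tM^2}x$ satisfies $D(M\gamma;\gamma')=D(M\gamma;M(M\gamma))=\lambda$, so (5) yields (8).

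*Claim 4.* $Y\cap\Omega\ne\varnothing$.

Otherwise $M^2=0$, so $e^{tM}=\mathrm{Id}+tM$. For $x\in\Omega$, (6) gives
$$u(x+tMx)=u(x)+t,\qquad u(2x+tMx)=u(2x)+t/2.$$
By Lemma 2.5(i), the left sides differ by at most $\|x\|/\|Mx\|$ for every $t$. This is impossible.

*Claim 5.* There is $p\in\mathbb R$ such that, for $y\in Y\cap\Omega$ and $t\in\mathbb R$,
$$u(e^ty)=u(y)+pt.\tag{9}$$

For $c\ne0$, define $g_c(x):=u(cx)-u(x)$ on $\Omega$. Let $[y,y+h]\subseteq Y\cap\Omega$, and choose $v$ with $Mv=h$. For small $|r|$ and $\tau\in[0,1]$, the point $\xi:=y+rv+\tau h$ lies in $\Omega$, and
$$M\xi=M(y+\tau h)+rh.$$
For fixed $\tau$, the norm of this vector is convex in $r$, so $D(M\xi;h)$ exists for all but countably many $r$. The set of pairs $(r,\tau)$ for which it exists is Borel, because $\nu$ is upper semicontinuous. By Fubini's theorem, for almost every small $r$ it exists for almost every $\tau$.

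At such pairs $D(cM\xi;ch)=D(M\xi;h)$, so $\frac{d}{d\tau}g_c(\xi)=0$ by (5). Therefore $g_c(y+rv+h)=g_c(y+rv)$ for almost every small $r$, and by continuity for $r=0$. Hence $g_c$ is constant on segments in $Y\cap\Omega$.

If $c>0$ and $y\in Y\cap\Omega$, then $[y,cy]\subseteq Y\cap\Omega$, and so
$$g_c(-y)-g_c(y)=g_{-1}(cy)-g_{-1}(y)=0.$$
By (A), $g_c$ is constant on $Y\cap\Omega$. For $c=e^t$, its value is continuous and additive in $t$. This proves (9).

*Claim 6.* $\lambda p=1$.

Put $B:=M-\lambda\,\mathrm{Id}$. By (7),
$$\|e^{tB}y\|=\|y\|\quad\text{for all }y\in Y,\ t\in\mathbb R.\tag{10}$$
Take $y\in Y\cap\Omega$. Both $\|e^{tB}y\|$ and $\|Me^{tB}y\|=\|e^{tB}My\|$ are independent of $t$. By (B), $u(e^{tB}y)$ is bounded. But (6) and (9) give $u(e^{tB}y)=u(y)+(1-\lambda p)t$.

*Claim 7.* $B=0$ on $Y$.

By Claim 6, $\lambda\ne0$ and $p\neq0$. Claim 3 then shows that $Y\cap\Omega=Y\setminus\{0\}$ and that (B) applies to the unit sphere of $Y$. In view of (9), $u-p\ln\|\cdot\|$ is bounded on $Y\setminus\{0\}$.

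Since $e^{tB^2}=e^{\lambda^2t}e^{-2\lambda tM}e^{tM^2}$, equations (6), (8) and (9) give, for $y\in Y\setminus\{0\}$,
$$u(e^{tB^2}y)=u(y)+(\lambda^2p-2\lambda+\lambda)t=u(y).$$
It follows that
$$\inf_{t>0}\|e^{tB^2}y\|>0\quad\text{for every }y\in Y\setminus\{0\}.\tag{11}$$

On the other hand, termwise integration of the exponential series gives, for $t>0$,
$$Be^{tB^2}=\frac1{\sqrt{4\pi t}}\int_{\mathbb R}\frac r{2t}\,e^{-r^2/(4t)}e^{rB}\,dr.$$
The interchange is justified because $|r|e^{|r|\|B\|-r^2/(4t)}$ is integrable. By (10), for every $y\in Y$,
$$\|e^{tB^2}By\|\le\frac{\|y\|}{\sqrt{\pi t}}\to0\quad\text{as }t\to\infty.$$
Since $By\in Y$, (11) forces $By=0$.

*Conclusion.* Claim 7 says that $M^2=\lambda M$. This identity determines $\lambda$, and $Q:=M/\lambda$ satisfies $Q^2=Q$. Let $x\in\Omega$. Then $e^{tM}x=e^{\lambda t}Qx+(x-Qx)$, so (6) and Lemma 2.5(i) give
$$|u(x)-u(Qx)|=|u(e^{tM}x)-u(e^{tM}Qx)|\le\frac{\|x-Qx\|}{e^{\lambda t}\|Mx\|}.$$
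Letting $\lambda t\to+\infty$, we obtain $u=u\circ Q$.

Along a segment $\xi=x+\tau h$ in $\Omega$, (5) now gives, for almost every $\tau$,
$$\frac d{d\tau}u(\xi)=\frac d{d\tau}u(Q\xi)=D(\lambda Q\xi;Qh)=p\,\frac d{d\tau}\ln\|Q\xi\|.$$
Thus $u-p\ln\|Q\cdot\|$ is locally constant on $\Omega$. Finally, for $x\in\Omega$ and $t>0$, Lemma 2.5(i) gives
$$|p|\,t=|u(e^tx)-u(x)|\le(e^t-1)\frac{\|x\|}{\|Mx\|}.$$
Dividing by $t$ and letting $t\downarrow0$ yields $\|Qx\|=|p|\,\|Mx\|\le\|x\|$. ∎

### 3.2 Characterization of linear subgradient projectors

The identity is the subgradient projector of $f\equiv0$, so we exclude it.

**Theorem 3.2 (linear subgradient projectors)** *Let $T:X\to X$ be linear with $T\neq\mathrm{Id}$, and set $C:=\operatorname{Fix}T$. Then the following hold:*

(i) *$T$ is continuous and an admissible subgradient projector if and only if*
$$T=\mathrm{Id}-\lambda Q\quad\text{for some }\lambda\ne0\text{ and some contractive projection }Q\neq0.\tag{12}$$
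*In this case $T=(1-\lambda)\mathrm{Id}+\lambda P$, where $P:=\mathrm{Id}-Q$ is a linear selection of $P_C$.*

(ii) *If (12) holds and $T$ is an admissible subgradient projector of $(f,s)$, then on each component of $X\setminus C$ we have $f=K\,d_C^{1/\lambda}$ for some $K>0$.*

(iii) *$T$ is a subgradient projector of a continuous convex function if and only if (12) holds with $0<\lambda\le1$. The function can then be chosen so that $\{f\le0\}=C$.*

*Proof.* Let $T$ be continuous and admissible. By Proposition 2.4(iii), $\ln f$ is a logarithmic potential of $M:=\mathrm{Id}-T$ on $X\setminus C$. Theorem 3.1 and (1) give (12), the statement about $P$, and (ii).

Conversely, assume (12) and put $p:=1/\lambda$. Set $f:=0$ and $s:=0$ on $C$. For $x\notin C$, choose a unit functional $j(x)$ with $\langle j(x),Qx\rangle=\|Qx\|$, and set
$$f(x):=\|Qx\|^p,\qquad s(x):=p\|Qx\|^{p-1}Q^*j(x).$$
The functional $Q^*j(x)$ has norm one and is a subgradient of $\|Q\cdot\|$ at $x$. Hence $\langle s(x),\lambda Qx\rangle=f(x)=\|s(x)\|\,\|\lambda Qx\|$, which means that $Tx\in P_{H(x)}(x)$. Admissibility follows from Proposition 2.2(i) if $p>0$, and from Proposition 2.2(ii) if $p<0$. This proves (i). If $p\ge1$, then $f$ is continuous and convex and $s$ is a selection of $\partial f$, which proves sufficiency in (iii).

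For necessity in (iii), let $f$ be continuous and convex, and let $x\notin C$. As $\partial f$ is bounded near $0$,
$$f(tx)=t\|Mx\|\,\|s(tx)\|\to0\quad\text{as }t\downarrow0.$$
Thus $f(0)=0$, so $0\in H(x)$ and $\|Mx\|\le\|x\|$. Hence $T$ is continuous, and (i) and (ii) apply. The function $t\mapsto f(tx)=t^{1/\lambda}f(x)$ is convex on $(0,+\infty)$ and tends to $0$ at $0$. Therefore $1/\lambda\ge1$. ∎

The next corollary proves [4, Conjectures 9.7 and 9.10]. The monotonicity and convexity hypotheses of the second conjecture are not needed.

**Corollary 3.3** *Let $X$ be a Hilbert space. Then the following hold:*

(i) *The linear subgradient projectors of continuous convex functions are exactly the operators $(1-\lambda)\mathrm{Id}+\lambda P_C$, where $C$ is a closed subspace and $0<\lambda\le1$. In particular, they are self-adjoint.*

(ii) *Let $M$ be continuous and linear, and suppose that $g:X\setminus\ker M\to\mathbb R$ satisfies $\nabla g(x)=Mx/\|Mx\|^2$ throughout its domain. Then $M$ is a multiple of an orthogonal projector.*

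*Proof.* Item (i) follows from Theorem 3.2(iii). For (ii), we may assume $M\ne0$. Here $\nu(a;h)=\langle a,h\rangle/\|a\|^2$, so $g$ is a logarithmic potential of $M$ by the mean value theorem. Apply Theorem 3.1. ∎

**Remark 3.4** In [4], Example 9.9 and Theorem 11.2(iii) are offered as evidence that the rank restriction is needed. They do not conflict with Corollary 3.3, because they are built from a branch of the polar angle, which has no continuous extension to $\mathbb R^2\setminus\{0\}$. They do show that admissibility cannot be deleted from Theorem 3.2(i): the rotation by $\pi/2$ is a subgradient projector of a discontinuous, lower semicontinuous function.

## 4 The derivative of a subgradient projector at a fixed point

We now turn to nonlinear subgradient projectors, beginning with their linear limits.

**Theorem 4.1 (linear limits)** *Let $T_k$ be subgradient projectors of $(f_k,s_k)$ for $k\in\mathbb N$, and let $A\neq\mathrm{Id}$ be continuous and linear. Suppose that one of the following holds:*

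(a) *Each $T_k$ is admissible, and $T_kx_k\to Ax$ whenever $x_k\to x$.*

(b) *Each $f_k$ is continuous and convex, $s_k$ is a selection of $\partial f_k$, and $T_kx\to Ax$ for every $x$.*

*Then $A=\mathrm{Id}-\lambda Q$ with $\lambda\ne0$ and $Q$ a nonzero contractive projection. In case (b), $0<\lambda\le1$. Moreover, for $x,y$ in the same component of $X\setminus\ker Q$,*
$$\lim_{k\to\infty}\frac{f_k(y)}{f_k(x)}=\left(\frac{\|Qy\|}{\|Qx\|}\right)^{1/\lambda}.\tag{13}$$

*Proof.* Put $M:=\mathrm{Id}-A$, $\Omega:=X\setminus\ker M$ and $R_k:=\mathrm{Id}-T_k$. For each $x\in\Omega$, the number $u_k(x):=\ln f_k(x)$ is defined for large $k$. We first show that, for $[x,y]\subseteq\Omega$,
$$\limsup_{k\to\infty}\big(u_k(y)-u_k(x)\big)\le m:=\max_{\xi\in[x,y]}\nu(M\xi;y-x).\tag{14}$$

*Case (a).* The convergence hypothesis passes to subsequences. Let $\varepsilon>0$. There is $\delta>0$ such that, for all large $k$ and all $\xi$ within distance $\delta$ of $[x,y]$,
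$$R_k\xi\ne0\quad\text{and}\quad\nu(R_k\xi;y-x)\le m+\varepsilon.$$
Otherwise, compactness of $[x,y]$ would give indices $k_j\uparrow\infty$ and violating points $\xi_j\to\xi\in[x,y]$. Then $R_{k_j}\xi_j\to M\xi\neq0$, contradicting the upper semicontinuity of $\nu$. Proposition 2.4(ii) now gives (14).

*Case (b).* Take a positive integer $n>m$, and put $h:=(y-x)/n$ and $x_i:=x+ih$. For large $k$ and $1\le i\le n$, convexity and Proposition 2.4(i) give
$$f_k(x_{i-1})\ge f_k(x_i)\big(1-\nu(R_kx_i;h)\big).$$
Since $\limsup_k\nu(R_kx_i;h)\le m/n<1$, the left side of (14) is at most $-n\ln(1-m/n)$. Let $n\to\infty$.

The components of $\Omega$ are polygonally connected. By (14), $u_k(y)-u_k(x)$ is therefore bounded for large $k$ when $x,y$ lie in the same component. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and a base point in each component. For $x$ in the component with base point $b$, set
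$$u(x):=\lim_{\mathcal U}\big(u_k(x)-u_k(b)\big).$$
By (14), $u$ is a logarithmic potential of $M$. Theorem 3.1 gives $M=\lambda Q$, and gives (13) along $\mathcal U$. Since $\lambda$ and $Q$ do not depend on $\mathcal U$, (13) holds as an ordinary limit.

Finally, assume (b) and fix $x\in\Omega$. By (13), $t^{1/\lambda}=\lim_kf_k(tx)/f_k(x)$ is convex in $t>0$. Replacing $x$ by $-x$ if necessary, we have $f_k(-x)\le f_k(x)$ for infinitely many $k$. For these $k$, convexity gives $f_k(x/2)\le f_k(x)$, so $2^{-1/\lambda}\le1$. Hence $1/\lambda>0$, and the convexity of $t^{1/\lambda}$ gives $1/\lambda\geq1$. ∎

Recall that $T$ is *Hadamard differentiable* at $z$ if $(T(z+t_kx_k)-Tz)/t_k\to T'(z)x$ whenever $t_k\downarrow0$ and $x_k\to x$. Fréchet differentiability implies this property.

**Theorem 4.2 (rigidity at one fixed point)** *Let $T$ be a subgradient projector of $(f,s)$, and let $z\in\operatorname{Fix}T$. Suppose that one of the following holds:*

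(a) *$T$ is admissible and Hadamard differentiable at $z$.*

(b) *$f$ is continuous and convex, $s$ is a selection of $\partial f$, and $T$ is Gâteaux differentiable at $z$.*

*If $T'(z)\neq\mathrm{Id}$, then $T'(z)=\mathrm{Id}-\lambda Q$ with $\lambda\ne0$ and $Q$ a nonzero contractive projection, and $0<\lambda\le1$ in case (b). Moreover, for $x,y$ in the same component of $X\setminus\ker Q$,*
$$\lim_{t\downarrow0}\frac{f(z+ty)}{f(z+tx)}=\left(\frac{\|Qy\|}{\|Qx\|}\right)^{1/\lambda}.$$

*Proof.* Let $t_k\downarrow0$. The mapping $T_kx:=(T(z+t_kx)-z)/t_k$ is a subgradient projector of the pair $f_k(x):=f(z+t_kx)$, $s_k(x):=t_ks(z+t_kx)$. This change of variables preserves admissibility, convexity and subgradients. Apply Theorem 4.1 with $A=T'(z)$. ∎

Without convexity, Gâteaux differentiability is not enough, even when $f$ is $C^1$.

**Example 4.3** Use polar coordinates $r>0$, $\theta\in[0,2\pi)$ on Euclidean $\mathbb R^2$. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,+\infty)$. Define $f(0):=0$ and
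$$f:=r^3e^{\psi},\qquad\psi:=\theta+2\pi\chi\big(\theta(1+r)/r\big).$$
The function $\psi$ is smooth off the origin, since the second term cancels the jump of $\theta$. Near the origin $\nabla\psi=O(r^{-2})$, so $f$ is $C^1$. Its usual subgradient projector $T$ is therefore admissible.

Let $J$ be the rotation by $\pi/2$. On each ray from the origin, $\nabla\ln f(x)=(3x+Jx)/\|x\|^2$ for all sufficiently small $x\neq0$, and then $x-Tx=(3x+Jx)/10$. Thus $T$ has the nonsymmetric Gâteaux derivative $\mathrm{Id}-(3\,\mathrm{Id}+J)/10$ at $0$.

## 5 When is the fixed point set a manifold?

A mapping $T$ is *strictly differentiable* at $z$ if, for every $\varepsilon>0$, the mapping $T-T'(z)$ is $\varepsilon$-Lipschitz on some neighborhood of $z$. This holds when $T$ is $C^1$ near $z$.

**Fact 5.1** (inverse function theorem; see [8]) *Let $\Phi:X\to X$ be strictly differentiable at $z$ with $\Phi'(z)=\mathrm{Id}$. Then $\Phi$ maps every sufficiently small open neighborhood of $z$ homeomorphically onto an open set. If $\Phi$ is $C^\ell$ near $z$, where $\ell\geq1$, then it is a $C^\ell$ diffeomorphism on such neighborhoods.*

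**Theorem 5.2 (local structure)** *Let $T$ be an admissible subgradient projector of $(f,s)$, and set $C:=\operatorname{Fix}T$. Suppose that $T$ is strictly differentiable at $z\in C$ with $T'(z)\ne\mathrm{Id}$, and write $T'(z)=\mathrm{Id}-\lambda Q$ as in Theorem 4.2. Then the following hold:*

(i) *There is a homeomorphism $\Phi$ from an open neighborhood $V$ of $z$ onto an open neighborhood of $0=\Phi(z)$, with strict derivative $\mathrm{Id}$ at $z$, such that $\Phi(C\cap V)=\Phi(V)\cap\ker Q$. If $T$ is $C^\ell$ near $z$, where $\ell\ge1$, then $C$ is a $C^\ell$ submanifold near $z$.*

(ii) *There is a continuous mapping $\pi$ from a neighborhood of $z$ into $C$ such that, as $x\to z$,*
$$\|x-\pi(x)\|=(1+o(1))\,d_C(x),\qquad Tx=(1-\lambda)x+\lambda\pi(x)+o(d_C(x)).$$

(iii) *As $x\to z$ with $x\notin C$,*
$$\frac{d_C(Tx)}{d_C(x)}\to|1-\lambda|,\qquad\frac{\ln f(x)}{\ln d_C(x)}\to\frac1\lambda.$$

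*Proof.* We may assume $z=0$. Put $R:=\mathrm{Id}-T$ and $P:=\mathrm{Id}-Q$. On a small open ball $V$ about $0$, $T$ is continuous. By Proposition 2.4(iii), $u:=\ln f$ is a logarithmic potential of $R$ on the open set $V\setminus C$.

*Claim.* If $x$ is sufficiently close to $0$ and $QRx=0$, then $Rx=0$.

Suppose instead that $x_k\to0$, $b_k:=Rx_k\ne0$ and $Qb_k=0$. Then $b_k\to0$. Choose $y_k\in\operatorname{ran}Q$ with $\|\lambda y_k\|=3\|b_k\|$, and fix $L>18/|\lambda|$. Consider the parallelogram of points
$$\xi=x_k+\tau b_k+\theta y_k,\qquad 0\le\tau\le L,\quad0\le\theta\le1.$$
By strict differentiability, $R\xi=b_k+\theta\lambda y_k+o(\|b_k\|)$ uniformly on it. Since $\|Q\|\le1$ and $Qb_k=0$,
$$\|b_k+\theta\lambda y_k\|\ge\max\{3\theta,1-3\theta\}\|b_k\|\ge\tfrac12\|b_k\|.$$
In particular, the parallelogram lies in $V\setminus C$ for large $k$.

On the side $\theta=0$, (3) gives $\nu(R\xi;-Lb_k)\le-L+o(1)$. Hence, by (4),
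$$u(x_k+Lb_k)-u(x_k)\ge L-o(1).$$
By Lemma 2.5(i), $u$ changes by at most $6/|\lambda|+o(1)$ along each of the sides $\tau=0$ and $\tau=L$, and by at most $L/3+o(1)$ along the side $\theta=1$. Therefore $L\le L/3+12/|\lambda|$, contrary to the choice of $L$. This proves the claim.

(i). Define $\Phi(x):=Px+\lambda^{-1}QRx$. Its strict derivative at $0$ is $P+Q=\mathrm{Id}$. By the claim, for $x$ near $0$ we have $Q\Phi(x)=0$ if and only if $x\in C$. Shrink $V$ and apply Fact 5.1.

(ii). For $x$ near $0$, set $\pi(x):=\Phi^{-1}(Px)\in C$. This mapping is continuous and $\pi(0)=0$. From $P\Phi=P$ we get $P\pi(x)=Px$, so $x-\pi(x)\in\operatorname{ran}Q$. Thus
$$Rx=Rx-R\pi(x)=\lambda(x-\pi(x))+o(\|x-\pi(x)\|).\tag{15}$$
Also $\|Rx\|=\|Rx-Rc\|\le(|\lambda|+o(1))\|x-c\|$, uniformly over $c\in C$ with $\|x-c\|\le\|x\|$. As $0\in C$, taking the infimum gives $\|Rx\|\le(|\lambda|+o(1))d_C(x)$. Together with (15) and $d_C(x)\le\|x-\pi(x)\|$, this proves (ii).

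(iii). The point $x':=(1-\lambda)x+\lambda\pi(x)$ satisfies $Px'=Px$, so $\pi(x')=\pi(x)$. By (ii), applied at $x$ and at $x'$,
$$d_C(Tx)=d_C(x')+o(d_C(x))=|1-\lambda|\,d_C(x)+o(d_C(x)).$$
This is the first limit.

For the second, fix $0<\varepsilon<|\lambda|/2$. Choose $\delta>0$ such that $\mathbf B(0,2\delta)\subseteq V$ and $R-\lambda Q$ is $\varepsilon$-Lipschitz on this ball. For $x\notin C$ near $0$, write $x=c+\rho e$, where $c=\pi(x)$, $\|c\|\le\delta/8$, $0<\rho<\delta$, and $e$ is a unit vector in $\operatorname{ran}Q$.

For $0<r\le\delta$, the vector $a:=R(c+re)$ satisfies $\|a-\lambda re\|\le\varepsilon r$, so $\|a\|\ge|\lambda|r/2$. By (3),
$$\nu(a;\pm e)\le\pm\frac1{\lambda r}+\frac{2\varepsilon}{\lambda^2r}.$$
Using Lemma 2.5(ii) and integrating over $[\rho,\delta]$, we obtain
$$\left|u(c+\delta e)-u(x)-\frac1\lambda\ln\frac\delta\rho\right|\le\frac{2\varepsilon}{\lambda^2}\ln\frac\delta\rho.\tag{16}$$

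It remains to bound $u(c+\delta e)$. Fix a unit vector $e_0\in\operatorname{ran}Q$. On $\operatorname{ran}Q\cap\mathbf B(0,\delta)$ we have $\|R\xi\|\ge|\lambda|\,\|\xi\|/2$. By Lemma 2.6, $\|R\xi\|\ge|\lambda|\delta/4$ on one of the segments $[\delta e,\pm\delta e_0]$. The same bound holds on $[\delta e,c+\delta e]$, because $R$ is $\frac32|\lambda|$-Lipschitz there and $\|c\|\le\delta/8$. By Lemma 2.5(i), $u(c+\delta e)$ is bounded independently of $x$.

Now divide (16) by $|\ln\rho|$, let $x\to0$, and use $\rho/d_C(x)\to1$. Since $\varepsilon$ can be taken arbitrarily small, the second limit follows. ∎

Neither hypothesis on the derivative can be omitted from Theorem 5.2(i).

**Example 5.3** (1). Let $C$ be any nonempty closed convex subset of a Hilbert space, for instance a quadrant of the plane. Put $f:=\exp(-1/d_C)$ off $C$ and $f:=0$ on $C$. Its subgradient projector is admissible and satisfies $x-Tx=d_C(x)(x-P_Cx)$. For $z\in C$, the mapping $\mathrm{Id}-T$ is $2\delta$-Lipschitz on $\mathbf B(z,\delta)$. Thus $T$ has strict derivative $\mathrm{Id}$ at every point of $C$.

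(2). In Euclidean $\mathbb R^2$, let $C:=\{(x_1,x_2)\mid|x_2|\le x_1^2\}$ and let $T$ be any selection of $P_C$. Then $T$ is a subgradient projector of $d_C$ by [4, Example 2.7], and it is admissible by Proposition 2.2(iii). As $t\downarrow0$, the sets $C/t$ converge to the horizontal axis uniformly on bounded sets. Hence $T$ is Fréchet differentiable at $0$, and $T'(0)\ne\mathrm{Id}$ is the projector onto that axis. However, $C$ is not a manifold near $0$.
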